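# A NOTE ON GENERIC STABILITY OF WEAKLY EFFICIENT SOLUTION SETS THROUGH MINIMAL DOMINATING SETS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Luo's theorem that most optimization problems with set-valued maps have a stable set of weakly efficient solutions. The objectives are continuous compact-valued maps from a compact metric space to a normed space ordered by a closed convex cone with nonempty interior. They are perturbed uniformly, and the feasible set is fixed. We first show that one explicit, arbitrarily small perturbation makes any such problem stable. The theorem follows at once, without Fort's theorem, Baire's theorem or any completeness assumption. We then characterize the stable problems.

**Key words:** Set-Valued Map, Essential Weakly Efficient Solution, Dominating Set, Generic Stability.

**AMS (MOS) subject classification:** 90C29, 90C31.

## 1 Introduction and Preliminaries

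Luo [7, Theorem 3.2] proved that, for continuous compact-valued objectives from a compact metric space to an ordered Banach space, the problems whose weakly efficient solutions are all essential contain a dense residual set. An earlier result of this type, for multiobjective problems, is due to Yu [10]. The proof in [7] shows that the solution mapping is upper semicontinuous by a closed graph argument with nets of compact sets. It then applies Fort's theorem [1], which needs the completeness of the space of problems and Baire's theorem.

Our proof uses none of these steps. A continuous real function $f$ on a compact metric space is made stable by choosing a minimizer $p$ and passing to $f+\varepsilon d(\cdot,p)$. We show that the same works for set-valued objectives when $p$ is replaced by a minimal closed set whose values dominate all feasible values. So the stable problems are dense, and they form a $G_\delta$ set because they are the points of continuity of a map into a metric space. Apart from elementary facts on compact sets, we use only Zorn's lemma and the separation of a point from an open convex set.

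The scalar perturbation is classical, see [6]. Rocca [8, Theorem 4.1] uses its vector version, centered at one efficient point, to obtain well-posedness at that point. Choosing a minimal closed set by Zorn's lemma is familiar from the theory of essential components, which goes back to Kinoshita [3]. Lemma 1.2 below is the classical domination property, see [5] and, for a recent general form, [2, Theorem 4.2]. What we have not found in earlier work is the use of a minimal dominating set to stabilize the whole solution set at once.

Let $(X,d)$ be a compact metric space. (In [7], compactness is a standing assumption and Theorem 3.2 adds the metric.) Let $Y$ be a real normed space and $C\subset Y$ a closed convex cone with $\operatorname{int}C\neq\emptyset$. Let $G$ be an upper semicontinuous (usc) set-valued map from $X$ to a normed space with a closed cone $D$. We consider the problem

$$\text{(MP)}\qquad \min\nolimits_{\operatorname{int}C}F(x)\quad\text{s.t.}\quad x\in V:=\{x\in X:\ G(x)\cap(-D)\neq\emptyset\}.$$

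Since $G$ is usc, $X\setminus V$ is open, so $V$ is compact. We assume $V\ne\emptyset$ and $C\neq Y$, since otherwise no problem has a solution.

Write $H$ and $h$ for the Hausdorff metrics on the nonempty compact subsets of $Y$ and $X$. For maps with nonempty compact values, being both upper and lower semicontinuous at a point is the same as being continuous there for the Hausdorff metric [4]. Let $M$ be the set of continuous maps $F:X\to2^Y$ with nonempty compact values, with the metric

$$\rho(F,\Phi)=\sup_{x\in X}H(F(x),\Phi(x)).$$

For $A\subset X$, put $F(A)=\bigcup_{x\in A}F(x)$. The weakly efficient solution set of $F$ is

$$S(F)=\{x\in V:\ F(x)\not\subset F(V)+\operatorname{int}C\}.$$

The definition of $M$ in [7] also requires $S(F)\neq\emptyset$. By Lemma 1.2, this always holds.

**Definition 1.1:** ([7]) A map $F\in M$ is *stable* if $S$ is continuous at $F$. It is *essential* if, for every $x\in S(F)$ and every neighborhood $U$ of $x$, the set $S(\Phi)$ meets $U$ for all $\Phi\in M$ close enough to $F$.

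For $A,B\subset Y$, write $A\succeq B$ if $A\subset B+C$. This relation is transitive and invariant under translations. Fix $e\in\operatorname{int}C$, scaled so that the closed ball of radius $1$ about $e$ lies in $C$. Then $w+se\in C$ whenever $\|w\|\le s$. Hence, for $F,\Phi\in M$ and $A\subset X$,

$$F(A)+se\succeq\Phi(A),\qquad\text{where } s=\rho(F,\Phi).\tag{1.1}$$

**Definition 1.2:** A set $P\subset V$ is *dominating* for $F$ if $F(V)\succeq F(P)$.

**Lemma 1.1:** *For $F\in M$, the graph $\Gamma=\{(x,z):x\in V,\ z\in F(x)\}$ is compact. So are $F(V)$, $S(F)$ and, for each $y\in Y$, the set $L_y=\{x\in V:\ y\in F(x)+C\}$.*

**Proof:** Any sequence $(x_n,z_n)$ in $\Gamma$ has a subsequence with $x_n\to x\in V$. Along it, $\operatorname{dist}(z_n,F(x))\to0$, so $z_n$ has a cluster point in the compact set $F(x)$. Thus $\Gamma$ is compact, and so is its projection $F(V)$. The sets $S(F)$ and $L_y$ are the projections to $X$ of the closed subsets of $\Gamma$ defined by $z\notin F(V)+\operatorname{int}C$ and by $y-z\in C$, respectively. □

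**Lemma 1.2:** *For $F\in M$, the set $S(F)$ is dominating for $F$. In particular, it is nonempty.*

**Proof:** Since $0\notin\operatorname{int}C$, there is a continuous linear functional $\ell$ that is positive on $\operatorname{int}C$. Given $y\in F(V)$, let $z$ minimize $\ell$ on the nonempty compact set $F(V)\cap(y-C)$. A point $z'\in F(V)$ with $z-z'\in\operatorname{int}C$ would lie in this set and satisfy $\ell(z')<\ell(z)$. So there is no such point. Hence $z\in F(S(F))$, and $y\in z+C$. □

## 2 A Stabilizing Perturbation

**Lemma 2.1:** *Every $F\in M$ has a closed dominating set that is minimal under inclusion.*

**Proof:** A set $P\subset V$ is dominating exactly when it meets $L_y$ for every $y\in F(V)$. The set $V$ does so. Since each $L_y$ is compact, so does the intersection of any chain of closed dominating sets. Apply Zorn's lemma. □

**Theorem 2.1:** *Let $P$ be a closed dominating set for $F\in M$. For $\varepsilon>0$, define $F_\varepsilon\in M$ by*

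$$F_\varepsilon(x)=F(x)+\varepsilon\, d(x,P)\,e .$$

(1) *If $\Phi\in M$ and $x\in S(\Phi)$, then $d(x,P)\le 2\rho(\Phi,F_\varepsilon)/\varepsilon$.*

(2) *If $P$ is minimal, then $S(F_\varepsilon)=P$ and $F_\varepsilon$ is stable.*

**Proof:** Let $\Phi\in M$ and $s=\rho(\Phi,F_\varepsilon)$. Note that $F_\varepsilon=F$ on $P$.

(1) Let $x\in V$ and $t=\varepsilon d(x,P)$. By (1.1), the domination by $P$, and (1.1) again,

$$\Phi(x)+2se\ \succeq\ F(x)+(s+t)e\ \succeq\ F(P)+(s+t)e\ \succeq\ \Phi(P)+te .$$

If $t>2s$, this gives $\Phi(x)\subset\Phi(V)+\operatorname{int}C$, so $x\notin S(\Phi)$.

(2) Put $T=S(\Phi)$. By (1.1) and Lemma 1.2 applied to $\Phi$,

$$F(V)+2se\ \succeq\ F(P)+2se\ \succeq\ \Phi(P)+se\ \succeq\ \Phi(T)+se\ \succeq\ F_\varepsilon(T)\ \succeq\ F(T).\tag{2.1}$$

We claim that $h(S(\Phi_n),P)\to0$ whenever $s_n=\rho(\Phi_n,F_\varepsilon)\to0$. Suppose not. By (1), along a subsequence there are points $p_n\in P$ with $d(p_n,S(\Phi_n))$ bounded away from $0$. Passing to a further subsequence, we may assume that $p_n\to p\in P$ and that some open ball $U$ about $p$ misses every $S(\Phi_n)$.

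Let $y\in F(V)$. By (2.1), there are $x_n\in S(\Phi_n)$ and $z_n\in F(x_n)$ with $y+2s_ne-z_n\in C$. Let $(x,z)\in\Gamma$ be a cluster point of $(x_n,z_n)$. Then $x\in P$ by (1), $x\notin U$ because $U$ is open, and $y-z\in C$ because $C$ is closed. Thus $P\setminus U$ is a closed dominating set for $F$, which contradicts the minimality of $P$.

This proves the claim. The constant sequence $\Phi_n=F_\varepsilon$ gives $S(F_\varepsilon)=P$, and the claim then says that $S$ is continuous at $F_\varepsilon$. □

## 3 Generic Stability

The following theorem contains Theorem 3.2 of [7], where $Y$ is a Banach space.

**Theorem 3.1:** *Let $X$ be a compact metric space and $Y$ a normed space, with $C$, $V$ and $M$ as in Section 1. The set $Q$ of stable maps is a dense $G_\delta$ subset of $M$, hence dense and residual. Every $F\in Q$ is essential.*

**Proof:** Given $F\in M$, choose $P$ by Lemma 2.1. Then $F_\varepsilon\in Q$ by Theorem 2.1, and $\rho(F,F_\varepsilon)\le\varepsilon\|e\|\operatorname{diam}X$. So $Q$ is dense.

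Let $O_k$ be the union of all open sets $W\subset M$ such that $h(S(\Phi),S(\Psi))<1/k$ for all $\Phi,\Psi\in W$. Each $O_k$ is open, and $Q=\bigcap_{k\ge1}O_k$ by the definition of continuity.

Finally, if $F\in Q$ and $x\in S(F)$, then $d(x,S(\Phi))\le h(S(F),S(\Phi))\to0$ as $\Phi\to F$. So $F$ is essential. □

**Remark 3.1:** Let $M_0\subset M$ be closed under the addition of maps $x\mapsto u(x)e$, where $u\geq0$ is Lipschitz. The same proof shows that $Q\cap M_0$ is a dense $G_\delta$ subset of $(M_0,\rho)$, whether or not $M_0$ is complete. Examples are the single-valued, the convex-valued and the Lipschitz members of $M$.

## 4 Characterization of Essential Problems

The proof of Theorem 3.1 is complete, and it does not use this section. Here we show that minimality describes the stable problems exactly, and we recover Theorems 2.1 and 3.1(2) of [7] for metric $X$. For related characterizations concerning efficient solutions of single-valued problems, see [9].

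**Theorem 4.1:** *Under the assumptions of Section 1, $S$ is usc on $M$, and the following are equivalent for $F\in M$:*

(1) *$F$ is stable;*

(2) *$F$ is essential;*

(3) *$S(F)$ is a minimal closed dominating set for $F$.*

**Proof:** Let $O\supset S(F)$ be open, and put $A=V\setminus O$. The compact set $F(A)$ lies in $F(V)+\operatorname{int}C$. The latter is the union of the open sets $F(V)+te+\operatorname{int}C$, $t>0$, which increase as $t$ decreases. So $F(A)\succeq F(V)+te$ for some $t>0$. If $s=\rho(F,\Phi)<t/2$, then (1.1) gives $\Phi(A)+2se\succeq\Phi(V)+te$, and hence $S(\Phi)\subset O$. Thus $S$ is usc.

The implication (1)⇒(2) is part of Theorem 3.1.

Assume (2). The set $S(F)$ is closed and dominating by Lemmas 1.1 and 1.2. Let $P\subset S(F)$ be closed and dominating. By Theorem 2.1(1), $S(F_\varepsilon)\subset P$ for all $\varepsilon>0$. Since $F_\varepsilon\to F$ and $F$ is essential, $S(F)\subset P$. This proves (3).

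Assume (3), and repeat the proof of Theorem 2.1(2) with $P=S(F)$ and $\varepsilon=0$. The chain (2.1) remains valid. Part (1) of that theorem was used only to obtain $\sup_{x\in S(\Phi_n)}d(x,P)\to0$, which now follows from upper semicontinuity. So $F$ is stable. □

**Example 4.1:** Let $X=V=[0,1]$.

Take $Y=\mathbb R$, $C=[0,\infty)$, $e=1$ and $F(x)=[0,1]$ for all $x$, as in [7, Example 3.1]. The minimal closed dominating sets are the singletons, while $S(F)=[0,1]$. So $F$ is not essential, but $x\mapsto[0,1]+\varepsilon|x-p|$ is stable for every $p\in[0,1]$ and $\varepsilon>0$.

Now take $Y=\mathbb R^2$, $C=[0,\infty)^2$ and $F(x)=\{(x,-x)\}$. The only dominating set is $V$, so $F$ is stable with $S(F)=[0,1]$. Hence the set $P$ in Lemma 2.1 cannot in general be taken to be a point, or even a finite set.
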